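# Groups Make Basis Pursuit Robust: Guarantees without Sparsity or Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees on the adversarial robustness of Basis Pursuit (BP) and Group Basis Pursuit (GBP) assume sparse codes and well-conditioned subdictionaries. We show that GBP needs neither assumption. Take any bounded dictionary of constant redundancy, split its atoms into groups of bounded size at least two, and add a small Gaussian perturbation to it once. Then, for any fixed input and with probability exponentially close to one, no attack moves the code by more than a constant times the size of the attack. The constant depends neither on the dimension nor on the regularization weight, and the attacker may know the perturbed dictionary. For groups of size one the statement fails for every such dictionary, because the sensitivity of BP diverges with the dimension. The guarantee carries over to group pooled classifiers, to weighted groups and to layered pursuit.

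## 1 Introduction

Sparse coding is one of the few defenses against white box attacks that comes with proofs. If a signal has a very sparse code in an incoherent dictionary, then BP and its layered versions recover the code stably under worst-case noise [Tropp, 2006; Papyan et al., 2017], and a classifier built on the code inherits this stability [Romano et al., 2020].

Szeghy et al. [2022] extended this theory to GBP. In their experiments GBP and its pooled variant often resisted attacks better than BP, on data that they note is not covered by their theorems. These theorems cannot explain the advantage. They count every atom of an active group, so grouping only makes the hypothesis harder to satisfy. For a dense redundant dictionary in dimension $N$, they allow $O(\sqrt N)$ active atoms.

Other approaches also leave the question open. Sulam et al. [2020], building on Mehta and Gray [2013], replace the signal model by an encoder gap and a restricted isometry condition. Their certified radius is at most half of the regularization weight, so it vanishes with that weight. Variational analysis characterizes when the solution is locally differentiable or Lipschitz [Vaiter et al., 2012; Berk et al., 2023; Nghia, 2024; Cui et al., 2024], but gives no dimension-free constant or neighborhood for dense codes. For centered Gaussian designs there are detailed results on the error and the support size [Miolane and Montanari, 2021; Li and Wei, 2021; Chinot et al., 2022; Celentano et al., 2023; Bellec, 2025]. They do not apply to a learned dictionary.

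We use smoothed analysis [Spielman and Teng, 2004], which Li and Singer [2018] applied to the Lasso path. The dictionary and the input are arbitrary, and the only randomness is a small perturbation of the dictionary. The paper contributes:

- a dimension-free stability theorem for GBP that covers all attacks and all regularization weights, with no sparsity, coherence or gap assumption,
- a converse for ungrouped BP, which holds for every admissible dictionary, and
- consequences for pooled classification, data distributions, group weights and layers.

Section 2 states the results, Section 3 discusses their scope, and Section 4 concludes. All proofs are in Appendix A.

## 2 Theory

### 2.1 Background and Notation

Unmarked norms are Euclidean norms of vectors and operator norms of matrices. The columns, or *atoms*, of a dictionary $D\in\mathbb R^{N\times M}$ are partitioned into $k$ groups. We write $D_j$ and $\Gamma_j$ for the parts of $D$ and of a code $\Gamma\in\mathbb R^M$ that belong to group $j$, and we put $\|\Gamma\|_{1,2}=\sum_j\|\Gamma_j\|$.

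For $\gamma>0$, GBP (the group Lasso of Yuan and Lin [2006]) encodes an input $Y$ by

$$\Gamma_\gamma(Y)\in\operatorname*{argmin}_{\Gamma}\ \tfrac12\|Y-D\Gamma\|^2+\gamma\|\Gamma\|_{1,2}.\tag{GBP}$$

For $\gamma=0$ it minimizes $\|\Gamma\|_{1,2}$ subject to $D\Gamma=Y$. BP is the case in which every group is a single atom. The *pooled code* is $(\|\Gamma_1\|,\dots,\|\Gamma_k\|)$. A group is *active* if $\Gamma_j\ne0$. The set of active groups is $S$, and $m(S)$ is the number of atoms that they contain.

**Definition.** Fix $B\ge2$ and $\sigma\in(0,1]$. A grouped dictionary $D_0\in\mathbb R^{N\times M}$ is *admissible* if

$$\|D_0\|\le B,\qquad (1+1/B)N\le M\le BN,$$

and every group has at most $B$ atoms. Its *smoothing* is

$$D=D_0+\frac{\sigma}{\sqrt N}\,G,$$

where $G$ has independent standard normal entries.

Smoothing moves each atom by about $\sigma$. The dictionary $D_0$ may have repeated atoms or deficient rank, and it may have been learned from the inputs under consideration. All codes below are computed with $D$.

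### 2.2 Theoretical Results

**Theorem 1.** *There are $L,\rho,c,C>0$, depending only on $B$ and $\sigma$, with the following property. Assume that*

*a) $D_0$ is admissible and every group has at least two atoms,*

*b) $X\in\mathbb R^N\setminus\{0\}$ does not depend on $G$.*

*Then, with probability at least $1-Ce^{-cN}$,*

$$\|\Gamma_\gamma(Y+E)-\Gamma_\gamma(Y)\|\le L\|E\|\tag{1}$$

*holds simultaneously for all $\gamma\ge0$, all $Y$ with $\|Y-X\|\le\rho\|X\|$, all $E\in\mathbb R^N$ and all choices of minimizers. In particular, $\Gamma_\gamma(Y)$ is unique for these $Y$.*

The attack $E$ may depend on $G$ and may have any size. The next theorem shows that the groups are responsible for (1).

**Theorem 2.** *Take any sequence of admissible dictionaries with groups of size one and of fixed inputs $X\neq0$, with $N\to\infty$. Then:*

*1) for every $A>0$, with probability tending to one there is an $E$ such that the codes of $X$ and $X+E$ at $\gamma=0$ are unique and*
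$$\|\Gamma_0(X+E)-\Gamma_0(X)\|>A\|E\|;$$

*2) with probability tending to one, for every $\gamma\ge0$ there is a $Y$ with*
$$\|Y-X\|\le C\big(\|X\|/\sqrt N+\gamma\sqrt N\big)$$
*near which $\Gamma_\gamma$ is single-valued and affine, with linear part of norm at least $\sqrt N/\log N$.*

Thus, for inputs normalized to $\|X\|=\sqrt N$, BP violates the conclusion of Theorem 1 for all $\gamma$ in an interval of constant length.

The difference comes from a dimension count. The penalty is flat along one radial direction in each active group, and it is curved along the other directions. To control the flat directions we need $|S|\le(1-\delta)N$. To control the dual variable when $\gamma$ is small we need $m(S)\ge(1+\delta)N$. For BP these requirements are incompatible, since $|S|=m(S)$. With groups they are compatible, and the main work of the proof is to show that both hold at $\gamma=0$ for every admissible $D_0$.

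**Corollary 3.** *Under assumption a), the following hold.*

*1) Let $f_i=\langle v_i,\cdot\rangle+b_i$ be class scores acting on the code or on the pooled code. They may depend on $G$. Let $\phi=\max_{i\ne j}\|v_i-v_j\|$, and let $\mathcal O(X)$ be the difference between the two largest scores at $X$. On the event of Theorem 1, no $E$ with $\phi L\|E\|<\mathcal O(X)$ changes the class.*

*2) Fix any distribution of nonzero inputs. With probability at least $1-Ce^{-cN/2}$ over $G$, the conclusion of Theorem 1 holds outside a set of inputs of mass at most $e^{-cN/2}$.*

*3) Theorem 1 holds, with other constants, for the penalty $\gamma\sum_j\omega_j\|\Gamma_j\|$ with fixed weights $\omega_j\in[1/B,1]$.*

*4) For a cascade of $n$ independently smoothed GBP layers with fixed weights, each satisfying a), inequality (1) holds at $Y=X$ with constant $L^n$, with probability at least $1-nCe^{-cN}$.*

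Assumption b) cannot be dropped.

**Proposition 4.** *Let $D_0=0$, and let all groups have the same size $g\ge2$, where $g$ divides $N$. With probability at least $1-Ce^{-cN}$ there is an input near which $\Gamma_0$ is a linear map of norm at least $c\sqrt N$.*

## 3 Discussion

Theorems 1 and 2 separate GBP from BP on the same dictionaries and the same inputs. The partition need not reflect any structure in the data: pairing the atoms arbitrarily is enough. The dimension count resembles the contrast between isostatic packings of spheres and hypostatic packings of nonspherical particles [Brito et al., 2018], although we use no result from that theory.

Theorem 1 compares the attacked code with the code computed from the clean input, which is the comparison that a classifier needs. Unlike the theorem of Szeghy et al. [2022], it does not recover a ground truth code, since none is assumed to exist.

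There are three limitations.

1. The constants are independent of $N$ but very large as functions of $B$ and $1/\sigma$. They do not yield useful numerical certificates.
2. The smoothing is dense, so it does not preserve convolutional weight sharing.
3. Pooled codes inherit the guarantee, but we do not prove that they are more robust than full codes.

## 4 Conclusions

After a small random perturbation of the dictionary, GBP is robust at any given input with a dimension-free constant, and BP is not. The advantage comes from the curvature of the group norm and requires no sparse signal model. It remains open whether $L$ can be made polynomial in $1/\sigma$, and whether the theorem survives perturbations that respect a convolutional structure.

## A Proofs of the Theorems

Section A.1 fixes the notation. Section A.2 shows that solutions are well conditioned whenever the dimension count allows it. Section A.3 contains three lemmas on Gaussian vectors, which Section A.4 uses to establish the dimension count. Theorem 1 and its consequences are proved in A.5, and Theorem 2 in A.6. The lower bound on the group size is used only in A.4 and A.5.

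### A.1 Notations

Scaling $Y$ and $\gamma$ together scales the code, so we assume $\|X\|=\sqrt N$. Put $x=X/\sqrt N$ and $P=I-xx^T$.

The constants $c,C$ depend only on $B$ and $\sigma$ and may change from line to line. Inside a proof they do not depend on the small parameters being chosen in that proof. We take $N$ large in terms of all these parameters. An event is *likely* if it fails with probability $O(e^{-N})$.

A *solution at* $(Y,\gamma)$ is a pair $(\Gamma,r)$ that satisfies the optimality conditions

$$Y=D\Gamma+\gamma r,\qquad w:=D^Tr,\qquad \|w_j\|\le1,\qquad \Gamma_j=\|\Gamma_j\|\,w_j.\tag{2}$$

The last two conditions say that $w$ is a subgradient of $\|\cdot\|_{1,2}$ at $\Gamma$. Almost surely $D$ has rank $N$, and then the minimizers are exactly the first components of solutions. Note that $\langle D\Gamma,r\rangle=\|\Gamma\|_{1,2}\ge0$.

A solution is *basic* if the vectors $D_jw_j$, $j\in S$, are linearly independent. This is the condition of Vaiter et al. [2012], and it implies $|S|\le N$. Basic solutions exist: given a linear dependence, we can move the numbers $\|\Gamma_j\|$ along it, preserving (2), until one of them vanishes.

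Put $p=\Gamma+w$. Then $w_j$ is the projection of $p_j$ onto the unit ball, so $w_j$ and $\Gamma_j$ are 1-Lipschitz functions of $p_j$. Group $j$ is active exactly when $\|p_j\|>1$. We call it *$\eta$-marginal* if $\big|\|p_j\|-1\big|\le\eta$.

We use the following standard facts about $\xi\sim\mathcal N(\mu,\tau^2I_d)$. For (G2) and (G5), see Ledoux [2001].

- **(G1)** $\mathbb P(\|\xi-y\|\le t\sqrt d)\le(2t/\tau)^d$ for all $y$ and $t>0$.
- **(G2)** If $f$ is real and 1-Lipschitz, then $\mathbb P(f-\mathbb Ef\ge\tau t)\le e^{-t^2/2}$. Hence the $3\tau\sqrt s$-neighborhood of a set of probability at least $e^{-s}$ has probability at least $1-e^{-s/2}$. For Lipschitz vector-valued $f$, the Poincaré inequality gives $\mathbb E\|f-\mathbb Ef\|^2\le\tau^2\,\mathbb E\|df\|_F^2$.
- **(G3)** For Lipschitz $q:\mathbb R^d\to\mathbb R^d$, Stein's identity reads $\mathbb E\langle\xi-\mu,q\rangle=\tau^2\,\mathbb E\operatorname{div}q$. Hence $\mathbb E\|q\|^2\ge\tau^2(\mathbb E\operatorname{div}q)^2/d$.
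- **(G4)** $\mathbb P(\xi-v\in\mathcal A)^2\le e^{\|v\|^2/\tau^2}\,\mathbb P(\xi\in\mathcal A)$, by the Cauchy–Schwarz inequality.
- **(G5)** Let $\Phi$ be the normal distribution function. If $\mathcal A$ contains the $\tau t$-neighborhood of $\mathcal A^\circ$ and $\mathbb P(\mathcal A)=\Phi(-s)$ with $s\ge0$, then $\mathbb P(\mathcal A^\circ)\le\Phi(-s-t)\le e^{-st}\,\mathbb P(\mathcal A)$.

Finally, for $d\le CN$ and $\eta\le1$, a ball of radius $C\sqrt N$ contains at most $C^N\eta^{-d}$ points of $\eta\mathbb Z^d$. This follows by comparing volumes.

### A.2 Conditioning of the solutions

The first three lemmas use the net and small-ball method of random matrix theory. Put $K=4B$.

**Lemma 5.** *For each $\delta\in(0,1)$ there is $\kappa>0$ such that the following is likely. We have $\|D\|\le K$, and for every set $I$ of atoms and all vectors $v,z$,*

$$|I|\le(1-\delta)N\ \Rightarrow\ \|D_Iv\|\ge\kappa\|v\|,\qquad |I|\ge(1+\delta)N\ \Rightarrow\ \|D_I^Tz\|\ge\kappa\|z\|.$$

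*Proof.* The bound $\|G\|\le3\sqrt N+\sqrt M$ is likely, and it gives $\|D\|\le K$. A violation for $I$ then gives a point in a fixed $\kappa$-net of the unit sphere whose image has norm at most $(K+1)\kappa$. By (G1), the two cases have probabilities at most $(3/\kappa)^{(1-\delta)N}(C\kappa)^N$ and $(3/\kappa)^N(C\kappa)^{(1+\delta)N}$. Summing over $I$ gives $C^N\kappa^{\delta N}$, which is at most $e^{-N}$ for small $\kappa$. ∎

Let $\Omega_0$ be the event of Lemma 5 for $\delta=1/B$, intersected with the almost sure event that any $N-1$ columns of $PD$ are linearly independent. On $\Omega_0$, the input $X$ is not in the span of $N-1$ atoms. Moreover, every solution satisfies

$$\|r\|\le C\sqrt N,\qquad \|\Gamma\|\le C\|D\Gamma\|,\qquad \|D\Gamma\|^2+\gamma^2\|r\|^2\le\|Y\|^2.\tag{3}$$

The first bound follows from $\kappa\|r\|\le\|w\|\le\sqrt k$, and the third from $\langle D\Gamma,r\rangle\ge0$. For the second, note that $\|\Gamma\|_{1,2}=\langle D\Gamma,r\rangle\le C\sqrt N\|D\Gamma\|$. So the part of $\Gamma$ outside its $\lfloor N/(2B)\rfloor$ largest groups has norm at most $C\|D\Gamma\|$. The other part has at most $N/2$ atoms, and Lemma 5 bounds it as well.

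Fix $C_1$ such that, on $\Omega_0$, we have $\|\Gamma\|\le C_1\sqrt N$ whenever $\|Y\|\le3\sqrt N$.

For a constant $a\in(0,1/2)$, call a solution *dense* if more than $N/(4B)$ groups have $\|w_j\|\ge1-a$.

**Lemma 6.** *One can choose $a$ so that the following is likely. Every dense solution with $\|Y-X\|\le a\sqrt N$ has $\|r\|\ge a\sqrt N$, $\|\Gamma\|\ge a\sqrt N$ and $\gamma\le2/a$.*

*Proof.* Work on $\Omega_0$. Density gives $K\|r\|\ge\|w\|\ge\sqrt{N/(16B)}$, so $\|r\|\ge c\sqrt N$ and, by (3), $\gamma\le C$. This proves two of the claims for small $a$.

Suppose $\|\Gamma\|<a\sqrt N$. Then $\|\gamma w-D^TX\|\le Ca\sqrt N$. By Markov's inequality, at least $N/(8B)$ groups satisfy $\big|\|D_j^TX\|-\gamma\big|\le Ca$. The vectors $D_j^TX$ are independent Gaussians with covariance $\sigma^2I$ in dimension at most $B$. For a fixed $\gamma\le C$, each of these inequalities therefore has probability at most $Ca$. Round $\gamma$ to $a\mathbb Z$ and sum over the sets of groups. The total probability is at most $Ca^{-1}2^k(Ca)^{N/(8B)}$, which is at most $e^{-N}$ for small $a$. ∎

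From now on $a$ is fixed.

For a solution and a set $F$ of groups, let $V(F)$ be the space of vectors $v$ such that $v_j$ is arbitrary for $j\in F$, $v_j\in\mathbb Rw_j$ for $j\in S\setminus F$, and $v_j=0$ otherwise. It contains $\Gamma$.

**Lemma 7.** *For each $\delta\in(0,1)$ there is $\eta=\eta(\delta)\in(0,a]$ such that the following is likely. For every $\gamma\ge0$ and every dense solution with $\|Y-X\|\le\eta\sqrt N$:*

*1) at most $\delta N$ groups are $\eta$-marginal;*

*2) if $|S|+B|F|\le(1-\delta)N$, then $\|Dv\|\ge\eta\|v\|$ for all $v\in V(F)$.*

*Proof.* Work on $\Omega_0$ and on the event of Lemma 6. Round each coordinate of $(p,r,\gamma)$ to $\eta\mathbb Z$, obtaining $(\hat p,\hat r,\hat\gamma)$. Define $\hat w$ and $\hat\Gamma$ from $\hat p$ by projection, as in A.1. For small $\eta$ we have $\|\hat r\|,\|\hat\Gamma\|\ge a\sqrt N/2$, and

$$\|D^T\hat r-\hat w\|\le C\eta\sqrt N,\qquad\|D\hat\Gamma+\hat\gamma\hat r-X\|\le C\eta\sqrt N.\tag{4}$$

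There are at most $C^N\eta^{-(M+N+1)}$ possible grid points. Fix one, and let $\Pi$ be the projection onto $\hat r^\perp$. The Gaussian vectors $D^T\hat r$ and $\Pi D\hat\Gamma$ are independent. They have dimensions $M$ and $N-1$, and variance at least $c$ in every direction. By (G1), the probability of (4) is at most $C^N\eta^{M+N-1}$.

1) For a marginal group of size $g$, the point $\hat p_j$ lies within $C\eta$ of the unit sphere. It therefore takes at most $C\eta^{-(g-1)}$ values. If more than $\delta N$ groups are marginal, the number of possible grid points, including the choice of these groups, is at most $C^N\eta^{-(M+N+1)+\delta N}$. So a violation has probability at most $C^N\eta^{\delta N-2}$.

2) Suppose that $v\in V(F)$, $\|v\|=\sqrt N$ and $\|Dv\|<\eta\sqrt N$. Write $v=\alpha\Gamma+v^\perp$ with $v^\perp\perp\Gamma$. By (3),
$$\|\alpha\Gamma\|\le C\|\alpha D\Gamma\|\le C(\eta\sqrt N+K\|v^\perp\|).$$
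Hence $\|v^\perp\|\ge c\sqrt N$ for small $\eta$.

Write $v_j=t_jw_j$ on $S\setminus F$. Round the numbers $t_j$ and the coordinates on $F$ to $\eta\mathbb Z$, and replace $w_j$ by $\hat w_j$. Since $\|\hat w_j-w_j\|\le\eta\sqrt B$ for every $j$, the resulting vector $\hat v$ has $\|\hat v-v\|\le C\eta\sqrt N$. Thus
$$\|D\hat v\|\le C\eta\sqrt N,\qquad \operatorname{dist}(\hat v,\mathbb R\hat\Gamma)\ge c\sqrt N.$$

Given $\hat p$, there are at most $C^N\eta^{-(1-\delta)N}$ choices of $(S,F,\hat v)$. Given $D^T\hat r$ and $\Pi D\hat\Gamma$, the vector $\Pi D\hat v$ still has variance at least $c$ in every direction of $\hat r^\perp$. This contributes a further factor $(C\eta)^{N-1}$. So a violation has probability at most $C^N\eta^{\delta N-3}$.

Choose $\eta$ so that $C\eta^\delta\le e^{-2}$. ∎

Let $w'$ be a subgradient of $\|\cdot\|_{1,2}$ at another vector $\Gamma'$, and put

$$Q=\langle\Gamma'-\Gamma,w'-w\rangle=\sum_j\big(\|\Gamma'_j\|-\langle w_j,\Gamma'_j\rangle\big)+\sum_j\big(\|\Gamma_j\|-\langle w'_j,\Gamma_j\rangle\big).\tag{5}$$

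All terms are nonnegative. For $j\in S$ we have $\|w_j\|=1\ge\|w'_j\|$, so the second sum gives

$$Q\ge\tfrac12\sum_{j\in S}\|\Gamma_j\|\,\|w_j'-w_j\|^2.\tag{6}$$

**Lemma 8.** *For each $\delta\in(0,1)$ there is $C_\delta$ such that the following is likely. For every solution with $\|Y-X\|\le\eta(\delta/(4B))\sqrt N$ and every pair $(\Gamma',w')$ as above:*

*1) if $|S|\le(1-\delta)N$ and $\|\Gamma'\|\le C_1\sqrt N$, then $\|\Gamma'-\Gamma\|^2\le C_\delta\big(Q+\|D(\Gamma'-\Gamma)\|^2\big)$;*

*2) if $m(S)\ge(1+\delta)N$ and $w'=D^Tr'$, then $\|r'-r\|^2\le C_\delta Q$.*

*Proof.* Put $\eta=\eta(\delta/(4B))$.

1) Let $\theta=C_1\sqrt{4B/\delta}$. At most $\delta N/(4B)$ groups have $\|\Gamma'_j\|>\theta$. Put these groups into $F$.

If the solution is dense, add its $\eta$-marginal groups to $F$. Then $|S|+B|F|\le(1-\delta/2)N$, and Lemma 7 applies. If it is not dense, add all groups with $\|w_j\|\ge1-a$. Then $S\subseteq F$ and $m(F)\le N/2$, and Lemma 5 applies. In both cases $\|Dv\|\ge c_\delta\|v\|$ on $V(F)$.

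For $j\in S\setminus F$, the $j$th term of the first sum in (5) is at least $\operatorname{dist}(\Gamma'_j,\mathbb Rw_j)^2/(2\theta)$. For $j\notin S\cup F$ it is at least $\eta\|\Gamma'_j\|\ge\eta\|\Gamma'_j\|^2/\theta$. So $\Gamma'-\Gamma$ lies within $\sqrt{\theta Q/\eta}$ of some $v\in V(F)$. The claim follows from
$$c_\delta\|v\|\le\|D(\Gamma'-\Gamma)\|+K\sqrt{\theta Q/\eta}.$$

2) The solution is dense. By Lemma 7, the set $T$ of groups with $\|\Gamma_j\|>\eta$ has $m(T)\ge(1+\delta/2)N$. Now (6) and Lemma 5 give $Q\ge\frac\eta2\|D_T^T(r'-r)\|^2\ge c_\delta\|r'-r\|^2$. ∎

### A.3 Three lemmas on Gaussian vectors

In this section $\xi\sim\mathcal N(\mu,\tau^2I_d)$, with $\mu$ arbitrary. The first lemma says that a Lipschitz map with a low-dimensional image is nearly constant.

**Lemma 9.** *Let $\delta\le1/4$, and let $Z$ be a Borel set with $\mathbb P(\xi\in Z)\ge1-\delta$. Let $f:Z\to\mathbb R^n$ be $L$-Lipschitz, with image in a finite union of smooth submanifolds of dimension at most $\delta d$. Then there is $\xi^*\in Z$ such that*

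$$\mathbb P\big(\xi\in Z,\ \|f(\xi)-f(\xi^*)\|^2\le32\,\delta\tau^2L^2d\big)\ge\tfrac12.$$

*Proof.* Extend $f$ to an $L$-Lipschitz map on $\mathbb R^d$ by Kirszbraun's theorem. Almost every point of $Z$ is a point of differentiability and a density point of the preimage of one of the submanifolds. At such a point the range of $df$ lies in the tangent space, so $\|df\|_F^2\le L^2\delta d$. Elsewhere $\|df\|_F^2\le L^2d$ almost everywhere. Thus $\mathbb E\|df\|_F^2\le2\delta L^2d$.

For an independent copy $\xi'$, the Poincaré inequality gives $\mathbb E\|f(\xi)-f(\xi')\|^2\le4\delta\tau^2L^2d$. Hence some $\xi^*\in Z$ has $\mathbb E\|f(\xi)-f(\xi^*)\|^2\le8\delta\tau^2L^2d$. Apply Markov's inequality. ∎

The next two lemmas show that certain convex sets are far from $\xi$. In each it suffices to prove

$$\mathbb E\operatorname{dist}(\xi,\mathcal K)^2\ge\lambda d\tag{7}$$

for some $\lambda=\lambda(C_0)>0$. Indeed, the distance has variance at most $\tau^2$, and (G2) then gives the tail bound. Both lemmas remain true when $\varepsilon$ is decreased.

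**Lemma 10.** *For each $C_0\ge1$ there is $\varepsilon>0$ such that the following holds for large $d$. Let $1/C_0\le\tau\le C_0$. Let $R$ have $n\le(1+2\varepsilon)d$ columns of norm at most $C_0$, and let*
$$\mathcal K=\{Rt:\ t\ge0,\ \|t\|_1\le C_0d\}.$$
*Then $\mathbb P(\operatorname{dist}(\xi,\mathcal K)\le\varepsilon\sqrt d)\le e^{-\varepsilon d}$.*

*Proof.* Add zero columns so that $n\ge d$. The left side of (7) is continuous in $R$, so we may assume that the columns $R_j$ are in general position.

Let $t(y)$ minimize $\frac12\|y-Rt\|^2+\lambda\|t\|_1$ over $t\ge0$. The residual $q(y)=y-Rt(y)$ is the projection of $y$ onto the polyhedron $\{q:R^Tq\le\lambda\mathbf 1\}$, and $t(y)$ is the vector of multipliers. By general position, the normals of the tight constraints are always independent. Therefore $t(y)$ is unique, and almost everywhere
$$\operatorname{div}q=d-\#\{j:t_j>0\}.$$

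Suppose that (7) fails. Then the expected optimal value is at most $2\lambda C_0d$, so
$$\mathbb E\|t\|_1\le2C_0d,\qquad\mathbb E\|q\|^2\le4\lambda C_0d.$$
With $\theta=4C_0$, the average over $j$ of $\mathbb P(t_j\le\theta)$ is at least $1/2$.

If $t_j(y)\le\theta$, then $t_j(y-\theta R_j)=0$. Otherwise, adding $\theta$ to that positive coefficient would give a minimizer for $y$ with $t_j>\theta$. By (G4),
$$\mathbb P(t_j=0)\ge e^{-\theta^2C_0^4}\,\mathbb P(t_j\le\theta)^2.$$
So the expected number of zero coefficients is at least $c_1n$, where $c_1=e^{-\theta^2C_0^4}/4$.

For $\varepsilon\le c_1/4$ we obtain $\mathbb E\operatorname{div}q\ge c_1d/2$. By (G3), $\mathbb E\|q\|^2\ge\tau^2c_1^2d/4$. This is a contradiction for small $\lambda$. ∎

**Lemma 11.** *For each $C_0\ge1$ there is $\varepsilon>0$ such that the following holds for large $d$. Let $1/C_0\le\tau\le C_0$. Split the coordinates into groups, and let $\mathcal C=\prod_j\mathcal C_j$, where each factor is a point or the unit ball. Suppose that at least $d/C_0$ factors are balls, and that the point factors occupy $m_0$ coordinates. Let $W$ be a subspace with $\dim W\le m_0+\varepsilon d$, and let $\mathcal K=W+\mathcal C$. Then $\mathbb P(\operatorname{dist}(\xi,\mathcal K)\le\varepsilon\sqrt d)\le e^{-\varepsilon d}$.*

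*Proof.* For $\nu>0$ let
$$f_\nu(y)=\min_{u\in W,\ z\in\mathcal C}\ \tfrac12\|y-u-z\|^2+\tfrac\nu2\|u\|^2.$$
This is the Moreau envelope of a convex function. Its gradient is the residual $q=y-u-z$, which is 1-Lipschitz and has a positive semidefinite Jacobian almost everywhere. The optimality conditions say that the projection of $q$ onto $W$ is $\nu u$, and that each $q_j$ is an outer normal of $\mathcal C_j$ at $z_j$.

Call a ball group *violated* if $q_j\ne0$. Consider the directions $v\perp W$ that are arbitrary on the point groups, parallel to $q_j$ on the violated groups, and zero elsewhere. A small move of $y$ along such a $v$ preserves the optimality of $(u,z)$, so $dq\,v=v$. Hence, almost everywhere,
$$\operatorname{div}q\ge m_0+\#\{\text{violated groups}\}-\dim W.$$

If the ball group $j$ is not violated, then $u$ is also optimal when $\mathcal C_j$ is replaced by the whole coordinate space. The optimal $u$ for that problem is unique and does not depend on $y_j$. Since $\|y_j-u_j\|\le1$ in this case, the group is violated with probability at least $c_1=2\Phi(-C_0)$.

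For small $\varepsilon$ we get $\mathbb E\operatorname{div}q\ge c_1d/(2C_0)$. By (G3), $2\,\mathbb Ef_\nu\ge\mathbb E\|q\|^2\ge\lambda d$, with $\lambda$ independent of $\nu$. As $\nu\downarrow0$, the function $2f_\nu$ decreases to $\operatorname{dist}(\cdot,\mathcal K)^2$. This gives (7). ∎

### A.4 The size of the active set

We now assume that all groups have at least two atoms. The next two propositions follow one plan. We reveal all of $D$ except for one Gaussian vector. If the active set has nearly critical size, then the dual or the primal solution is a Lipschitz function of this vector with a low-dimensional image. Lemma 9 makes that function nearly constant, which contradicts Lemma 10 or 11. All sets involved are semialgebraic, hence measurable.

Both proofs use the following *slicing* argument. Let $D$ be determined by $(U,\xi)$, where $\xi$ is conditionally Gaussian with covariance $\tau^2I$ given $U$. Let $\Omega$ be likely, and let $\mathcal E\subseteq\Omega$ have probability above $2e^{-\beta N}$, where $0<\beta\le1/2$.

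Then $\mathbb P(\mathcal E\mid U)\ge e^{-\beta N}$ on a set of $U$ of probability at least $e^{-\beta N}$. On the other hand, $\mathbb P(\Omega^c\mid U)>1/N$ only with probability $O(Ne^{-N})$. By (G2), there is therefore a value of $U$ for which, with conditional probability at least $1-2/N$,

$$D\in\Omega\quad\text{and}\quad\xi\text{ is within }3\tau\sqrt{\beta N}\text{ of the slice of }\mathcal E.\tag{8}$$

We also need a decomposition of $D$. Put
$$b=D^Tx,\qquad\zeta=\frac{\sqrt N\,PDb}{\|b\|^2}\in x^\perp,\qquad D'=D-\frac{\zeta b^T}{\sqrt N}.$$
Given $b$, the vector $PDb$ is independent of $PD(I-bb^T/\|b\|^2)$. Moreover $b=D'^Tx$. So, given $D'$, the vector $\zeta$ is Gaussian in $x^\perp$ with $\tau=\sigma/\|b\|$. We have

$$D=A_\zeta D',\qquad A_\zeta=I+\frac{\zeta x^T}{\sqrt N},\qquad A_\zeta^{-1}=A_{-\zeta},\qquad A_\zeta^{-1}X=X-\zeta.\tag{9}$$

On $\Omega_0$ we have $c\le\tau\le C$, $\|D'\|\le2K$ and $\|\zeta\|\le C\sqrt N$.

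**Proposition 12.** *There are $\delta,\beta>0$ such that, for each fixed $\gamma\ge0$, with probability at least $1-3e^{-\beta N}$ every basic solution at $(X,\gamma)$ has $|S|\le(1-\delta)N$.*

*Proof.* We will choose small constants $\varepsilon,\delta,\beta$, in this order. Let $\Omega$ be the intersection of $\Omega_0$, the event of Lemma 6, the event of Lemma 8 for the parameter $1/2$, and the events of Lemma 7 for $\varepsilon$ and $\delta$.

Suppose that the claim fails. Apply slicing with $(U,\xi)=(D',\zeta)$ to the failure event inside $\Omega$, and fix $D'$ as in (8). Let $Z(t)$ be the set of $\zeta$ for which $D\in\Omega$ and some basic solution has $|S|\ge(1-t)N$. For a solution put $z=A_\zeta^Tr$. By (2) and (9),
$$w=D'^Tz,\qquad Pz=Pr,\qquad D'\Gamma=X-\zeta-\gamma H_\zeta z,\qquad H_\zeta:=A_\zeta^{-1}A_\zeta^{-T}\succeq0.$$

*Step 1: $z$ is Lipschitz.* Take $\zeta\in Z(1/4)$ with such a basic solution. Take any $\tilde\zeta$ whose dictionary lies in $\Omega$, with any solution. Write $\Delta$ for the differences. Then
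$$Q=\langle D'\Delta\Gamma,\Delta z\rangle=-\big\langle\Delta\zeta+\gamma(H_{\tilde\zeta}-H_\zeta)z,\Delta z\big\rangle-\gamma\langle H_{\tilde\zeta}\Delta z,\Delta z\rangle\le C\|\Delta\zeta\|\,\|\Delta z\|.$$
Here we used $\gamma\|z\|\le C\sqrt N$ and $\|H_{\tilde\zeta}-H_\zeta\|\le C\|\Delta\zeta\|/\sqrt N$.

At $\zeta$ we have $m(S)\ge2|S|\ge3N/2$. Also $\tilde w=D^TA_\zeta^{-T}\tilde z$, where $D$ is the dictionary at $\zeta$. Part 2 of Lemma 8 gives $Q\ge c\|\Delta z\|^2$. Hence

$$\|\Delta z\|\le C\|\Delta\zeta\|.\tag{10}$$

In particular, $z$ is a well-defined Lipschitz function on $Z(1/4)$.

*Step 2: $z$ is nearly constant.* Let $\tilde\zeta$ satisfy (8), and let $\zeta\in Z(\delta)$ be a nearby point. By (10), $\|\Delta w\|^2\le C\beta N$. For small $\beta$, at least $(1-2\delta)N$ groups then have $\|\tilde w_j\|\ge1-\eta(\delta)$. Each of these groups is active or marginal at $\tilde\zeta$. The solution there is dense, so Lemma 7 gives $|\tilde S|\ge(1-3\delta)N$. Thus $Z(3\delta)$ has probability at least $1-2/N$.

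On $Z(3\delta)$, the vector $z$ satisfies the equations $\|D_j'^Tz\|^2=1$ for $j\in S$. Their gradients $2A_\zeta^{-1}D_jw_j$ are linearly independent. So $z$ lies in one of finitely many fixed submanifolds of dimension at most $3\delta N$. Lemma 9 gives a point $\zeta^*\in Z(3\delta)$ such that, with probability at least $1/2$,

$$\zeta\in Z(3\delta),\qquad\|z-z^*\|+\|w-w^*\|\le C\sqrt{\delta N}.\tag{11}$$

*Step 3: $\zeta$ is close to a translate of a fixed cone.* Let $J=\{j:\|w_j^*\|\ge1-\eta(\varepsilon)\}$. The solution at $\zeta^*$ is basic, so Lemma 7 gives $|J|\le(1+\varepsilon)N$. Let $R$ be the matrix whose columns are $-PD_j'w_j^*$ for $j\in J$, together with $-Pz^*/\sqrt N$.

Assume (11), and put $\alpha=\langle X,D\Gamma\rangle/N$. By (2), (3) and Lemma 6, we have $\alpha\ge\|D\Gamma\|^2/N\ge c$ and $\gamma\le C$. Applying $P$ to $X=D\Gamma+\gamma r$ gives

$$\zeta=-PD'\Gamma/\alpha-(\gamma/\alpha)Pz.\tag{12}$$

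Let $t_j=\|\Gamma_j\|/\alpha$. Define $u_j=t_j(w_j-w_j^*)$ for $j\in J$, and $u_j=t_jw_j$ otherwise. Then $\Gamma/\alpha-u$ equals $t_jw_j^*$ on $J$ and vanishes elsewhere. An active group outside $J$ has $\|w_j-w_j^*\|\ge\eta(\varepsilon)$. Therefore
$$\|u\|_1\le\frac{\sqrt B}{\eta(\varepsilon)}\sum_jt_j\|w_j-w_j^*\|\le\delta'N,\qquad\delta':=\frac{C\sqrt\delta}{\eta(\varepsilon)}.$$

Round $u$ towards zero to a vector $\hat u\in\mathbb Z^M$. Then $\|\hat u\|_1\le\delta'N$ and $\|u-\hat u\|^2\le\|u\|_1\le\delta'N$. By (11) and (12),
$$\operatorname{dist}(\zeta+PD'\hat u,\mathcal K)\le C\sqrt{\delta'N},$$
where $\mathcal K$ is the set of Lemma 10 for $R$ and $d=N-1$. Its constant $C_0$ depends only on $B$ and $\sigma$, because $\sum_jt_j\le CN$ and $\gamma/\alpha\le C$.

Take $\varepsilon$ from Lemma 10. The number of possible vectors $\hat u$ is at most
$$\binom{2M+\lceil\delta'N\rceil}{\lceil\delta'N\rceil}\le e^{C\delta'\log(1/\delta')N}.$$
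Apply Lemma 10 to each of them. For small $\delta$, the event (11) has probability at most $e^{-\varepsilon N/2}$, a contradiction. ∎

**Proposition 13.** *There are $\delta,\beta>0$ such that, with probability at least $1-3e^{-\beta N}$, every solution at $(X,0)$ has $m(S)\ge(1+\delta)N$.*

*Proof.* Again we choose $\varepsilon,\delta,\beta$ in this order. Let $\Omega$ be the intersection of $\Omega_0$, the event of Lemma 8 for $1/4$, and the events of Lemma 7 for $1/(2B)$, $\varepsilon/B$ and $\delta$.

The vector $h=D^TX$ is Gaussian with covariance $\sigma^2I_M$ and is independent of $PD$. Suppose that the claim fails, apply slicing with $(U,\xi)=(PD,h)$, and fix $PD$ as in (8). Let $W$ be the row space of $PD$. Conditions (2) give

$$\Gamma\perp W,\qquad\langle h,\Gamma\rangle=N,\qquad w-\lambda h\in W,\qquad\lambda:=\frac{\langle X,r\rangle}N=\frac{\|\Gamma\|_{1,2}}N.\tag{13}$$

On $\Omega$ we have $m(S)\ge N$, so $|S|\ge N/B$ and the solution is dense. Lemma 7 for $1/(2B)$ and (3) give $c\le\lambda\le C$. Let $Z(t)$ be the set of $h$ for which $D\in\Omega$ and some solution has $m(S)\le(1+t)N$.

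*Step 1: $\Gamma$ is Lipschitz.* Compare such a solution at $h\in Z(1/2)$ with any solution at an $\tilde h$ whose dictionary lies in $\Omega$. By (13),
$$\langle h,\Delta\Gamma\rangle=-\langle\Delta h,\tilde\Gamma\rangle,\qquad|\Delta\lambda|\le\sqrt k\,\|\Delta\Gamma\|/N.$$
Since $\|\tilde\Gamma\|\le C_1\sqrt N$, we obtain
$$Q=\tilde\lambda\langle\Delta\Gamma,\Delta h\rangle+\Delta\lambda\,\langle\Delta\Gamma,h\rangle\le C\|\Delta\Gamma\|\,\|\Delta h\|$$
and
$$\|D\Delta\Gamma\|=|\langle h,\Delta\Gamma\rangle|/\sqrt N\le C\|\Delta h\|.$$
At $h$ we have $|S|\le m(S)/2\le3N/4$. Part 1 of Lemma 8 gives $\|\Delta\Gamma\|\le C\|\Delta h\|$.

*Step 2: $\Gamma$ is nearly constant.* Let $\tilde h$ satisfy (8), and let $h\in Z(\delta)$ be a nearby point. The set $\tilde S\setminus S$ contains at most $\delta N$ groups that are $\eta(\delta)$-marginal at $\tilde h$. It contains at most $C\beta N/\eta(\delta)^2$ other groups, which is at most $\delta N$ for small $\beta$. So $Z(3B\delta)$ has probability at least $1-2/N$.

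On this set, $\Gamma$ is supported on $S$ and lies in the kernel of $PD$. Such vectors form a subspace of dimension $m(S)-(N-1)\le3B\delta N+1$. Lemma 9 gives a point $h^*\in Z(3B\delta)$ such that, with probability at least $1/2$,

$$h\in Z(3B\delta),\qquad\|\Gamma-\Gamma^*\|\le C\sqrt{\delta N}.\tag{14}$$

*Step 3: $\lambda^*h$ is close to a fixed convex set.* Put $\eta=\eta(\varepsilon/B)$ and $T=\{j:\|\Gamma_j^*\|>\eta\}$. Then
$$(1-\varepsilon)N\le m(T)\le(1+3B\delta)N.$$
For $\delta\le1/(6B^2)$, overcompleteness leaves at least $N/(2B^2)$ groups outside $T$. Let $\mathcal C_j=\{w_j^*\}$ for $j\in T$, and let $\mathcal C_j$ be the unit ball otherwise.

Assume (14). For the solutions at $h^*$ and $h$ we have $Q\le2\sqrt k\,\|\Gamma-\Gamma^*\|\le C\sqrt\delta N$. By (6),
$$\operatorname{dist}(w,\mathcal C)^2=\|w_T-w_T^*\|^2\le C\sqrt\delta N/\eta.$$
Also $|\lambda-\lambda^*|\,\|h\|\le C\sqrt{\delta N}$. Hence (13) gives
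$$\operatorname{dist}(\lambda^*h,\,W+\mathcal C)\le C\delta^{1/4}\sqrt{N/\eta}.$$

Lemma 11 applies to $\lambda^*h$ with $d=M$, with $m_0=m(T)$, and with $C_0$ depending only on $B$ and $\sigma$. Take $\varepsilon$ from that lemma, and then take $\delta$ small. The event (14) has probability at most $e^{-\varepsilon M}$, a contradiction. ∎

### A.5 Stability of GBP and its consequences

*Proof of Theorem 1.* Call a solution *$t$-balanced* if $|S|\le(1-t)N$ and, in addition, either $m(S)\ge(1+t)N$ or $\gamma\ge t$. We will intersect a bounded number of the events above.

*Balanced solutions are stable.* Take a $t$-balanced solution with $\|Y-X\|\le\eta(t/(4B))\sqrt N$, and any solution at $(Y+E,\gamma)$. Then $E=D\Delta\Gamma+\gamma\Delta r$ and $\langle D\Delta\Gamma,\Delta r\rangle=Q\ge0$. So
$$\|D\Delta\Gamma\|\le\|E\|,\qquad Q+\gamma\|\Delta r\|^2=\langle E,\Delta r\rangle.$$
Either part 2 of Lemma 8 or the bound $\gamma\ge t$ gives $\|\Delta r\|\le C_t\|E\|$. Hence $Q\le C_t\|E\|^2$.

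If $\|E\|\le\sqrt N$, apply part 1 of Lemma 8. If $\|E\|>\sqrt N$, then (3) gives $\|\Delta\Gamma\|\le C\|E\|$ directly. In both cases

$$\|\Delta\Gamma\|+\|\Delta r\|\le L_t\|E\|.\tag{15}$$

*Balance passes to nearby problems.* Let $\delta$ be the smaller of the constants $\delta$ in Propositions 12 and 13. Take a $t$-balanced solution $(\Gamma^\circ,r^\circ)$ at $(X,\gamma^\circ)$. Take any solution at $(Y,\gamma)$ with $\|Y-X\|\le\rho\sqrt N$ and $|\gamma-\gamma^\circ|\le\rho$. The latter is also a solution at $(Y+(\gamma^\circ-\gamma)r,\gamma^\circ)$. By (3) and (15),
$$\|p-p^\circ\|\le CL_t\rho\sqrt N.$$

Choose $\rho=\rho_t$ so small that $\|p_j-p_j^\circ\|\le\eta(\delta/(4B))$ for all but $\delta N/(4B)$ groups. Outside these exceptions, a group in $S\triangle S^\circ$ is marginal for the first solution. If the first solution is dense, Lemma 7 gives $|S\triangle S^\circ|\le\delta N/(2B)$. If it is not dense, then $|S|\le N/(4B)+\delta N/(4B)\le N/4$.

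*All weights.* By Propositions 12 and 13, a basic solution at $(X,0)$ is dense and $\delta$-balanced. Therefore all solutions with $\gamma\le\rho_\delta$ and $\|Y-X\|\le\rho_\delta\sqrt N$ are $\delta/2$-balanced.

Put $t=\min(\delta/2,\rho_\delta)$. Apply Proposition 12 on a finite grid of mesh at most $\rho_t$ in $[\rho_\delta,2/a]$. The basic solutions at the grid points are $t$-balanced and have $|S^\circ|\le(1-\delta)N$. So all solutions with $\gamma$ in this interval and $\|Y-X\|\le\rho_t\sqrt N$ are $t$-balanced.

For $\gamma>2/a$ and $\|Y-X\|\le a\sqrt N$, Lemma 6 shows that no solution is dense. These solutions are $t$-balanced too.

Now (15) proves the theorem with $L=L_t$ and $\rho=\min\{\rho_\delta,\rho_t,\eta(t/(4B))\}$. Small values of $N$ are covered by increasing $C$. ∎

*Proof of Corollary 3.*

1) Pooling is 1-Lipschitz, so each difference of scores changes by at most $\phi L\|E\|$.

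2) Apply Fubini's theorem and Markov's inequality.

3) Substituting $\omega_j\Gamma_j$ for $\Gamma_j$ gives an unweighted problem with blocks $D_j/\omega_j$, whose noise levels lie in $[\sigma,B\sigma]$. Write this noise as an independent sum of noise of level $\sigma$ and a remainder. Condition on the remainder and absorb it into $D_0$. It is likely that the resulting dictionary is admissible for a larger constant $B$.

4) The clean input of each layer is independent of the smoothing of that layer. Apply Theorem 1 layer by layer. If a clean input is zero, use (3) instead, enlarging $L$ if necessary. ∎

*Proof of Proposition 4.* Take the $\delta$-balanced solution at $(X,0)$. Apply Lemma 7 for $\delta/(4B)$, with $F$ the set of marginal groups. It shows that the gradients of all tight constraints $\|D_j^Tr\|^2\le1$ are linearly independent.

Choose $T\subseteq S$ with $m(T)=N$. By the implicit function theorem, there is a feasible $r'$ at which exactly the constraints in $T$ are tight. Let $Y$ be close to $D_TD_T^Tr'$. Put $\Gamma_T=D_T^{-1}Y$, set $\Gamma=0$ elsewhere, and take the dual vector $D_T^{-T}(\Gamma_j/\|\Gamma_j\|)_{j\in T}$. This pair satisfies (2), with strict inequalities outside $T$. So $\Gamma_0$ is locally the linear map $D_T^{-1}$.

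Szarek [1991] proved a bound which implies that, for $1\le d\le N/2$, the least singular value of an $N\times N$ standard Gaussian matrix exceeds $Cd/\sqrt N$ with probability at most $Ce^{-cd^2}$. Take $d$ to be a large multiple of $\sqrt N$ and sum over all $T$. This gives $\|D_T^{-1}\|\ge c\sqrt N$. ∎

### A.6 Instability without groups

*Proof of Theorem 2.* Write $d_j$ and $d_{0,j}$ for the columns of $D$ and $D_0$. Almost surely, any $N$ atoms are independent, no $N-1$ of them span $X$, and the polytope $\{r:\|D^Tr\|_\infty\le1\}$ has exactly $N$ tight constraints at each vertex. So the solution at $(X,0)$ is unique. It has $|S|=N$ and $r=D_S^{-T}s$, where $s=\operatorname{sgn}(D_S^{-1}X)$. Let $i\in S$ minimize $|\Gamma_i|$.

*Step 1: a small coefficient.* We claim that, for each fixed $A>0$,

$$\mathbb P\big(\|D_S^{-1}\|\le A,\ |\Gamma_i|>N^{-1/4}\big)\to0.\tag{16}$$

Condition on a value of $D'$ compatible with $\Omega_0$. By (9), $\Gamma$ is the BP code of $X-\zeta$ in the dictionary $D'$. For each vertex of the dual polytope of $D'$, consider the cell of those $\zeta$ whose code has the signed support of that vertex and has $\|\Gamma\|_1\le2C_1N$. These cells are disjoint. Since $\zeta=-PD'\Gamma$, Lemma 10 shows that each has probability at most $e^{-cN}$.

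On $\Omega_0$ and the event in (16), we have $\|D_S'^{-1}\|\le CA$. So the ball of radius $cN^{-1/4}/A$ around $\zeta$ stays in its cell. Apply (G5) to each cell and sum. The total probability is at most $\exp(-cN^{1/4}/A)$, which proves (16).

*Step 2: a neighboring vertex.* Let $\nu$ be the unit vector orthogonal to all $d_l$ with $l\in S\setminus\{i\}$, oriented so that $s_i\langle d_i,\nu\rangle<0$. Follow the edge $r+t\nu$ to its other end $r'$, where a constraint with index $J$ becomes tight.

Let $\Pi$ project onto $r^\perp$, and let $\mathcal F$ be generated by $S$, $D_S$ and $(\Pi d_j)_{j\notin S}$. We claim that $J\notin S$ with probability tending to one, and that for all $\mathcal F$-measurable numbers $U_j\ge0$,

$$\frac1N\sum_{j\notin S}U_j\to0\ \text{ in probability}\quad\Longrightarrow\quad U_J\to0\ \text{ in probability}.\tag{17}$$

For a fixed set $S$, the vector $r$ is a function of $D_S$, and $S$ is the support exactly when $|\langle d_j,r\rangle|\le1$ for all $j\notin S$. This condition does not involve $\Pi d_j$. So, given $S$ and $D_S$, the vectors $\Pi d_j$ keep their independent Gaussian laws. Given $\mathcal F$, the numbers $w_j$, $j\notin S$, are independent. Each has the law $\mathcal N(\mu_j,\sigma^2\|r\|^2/N)$ conditioned on $[-1,1]$, where $\mu_j=\langle d_{0,j},r\rangle$.

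Put $\pi_j=\langle\Pi d_j,\nu\rangle$. With probability tending to one, the following $\mathcal F$-measurable statements hold.

- We have $\sqrt N/K\le\|r\|\le C\sqrt N$, $\sum\mu_j^2\le CN$ and $\sum\pi_j^2\le K^2$. Consequently $|\langle d_j,\nu\rangle-\pi_j|\le K/\sqrt N$. The conditional density of $w_j$ on $[-1,1]$ is at most $C(1+|\mu_j|)$, and it is at least $c$ when $|\mu_j|\le C$.

- At least $cN$ indices $j\notin S$ have $|\mu_j|\le C$ and $\pi_j\ge2K/\sqrt N$.

To verify the second statement, note that $\sum_{l\in S\setminus\{i\}}s_ld_l$ is orthogonal to $\nu$, has norm at most $K\sqrt N$, and has inner product $N-1$ with $r$. Hence $\|\Pi\nu\|\ge c$. Given $S$ and $D_S$, the $\pi_j$ are thus independent Gaussians with standard deviation at least $c/\sqrt N$. The squares of their means sum to at most $B^2$, and there are at least $N/B$ of them. The statement follows from Markov's inequality and the law of large numbers.

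We need one more estimate. For $j\notin S$, the vector $r$ equals the dual solution $r^{(j)}$ of the problem without atom $j$, and $r^{(j)}$ is independent of column $j$ of $G$. On $\Omega_0$ this gives $|\mu_j|\le1+C|g_j|$, where $g_j=\langle G_j,r^{(j)}\rangle/\|r^{(j)}\|$ is standard normal. So $\Theta=N^{-1}\sum_{j\notin S}(1+|\mu_j|)^4$ is bounded in probability.

Fix $\ell\ge1$. Each of the $cN$ indices above has $w_j\ge1-\ell/N$ with conditional probability at least $c\ell/N$. If this happens, the edge has length at most $\ell/\sqrt N$. So the edge is longer than that with conditional probability at most $e^{-c\ell}$. A short edge has $J\ne i$, since constraint $i$ cannot become tight again before $t=2/K$.

For an $\mathcal F$-measurable set $\mathcal B$ of indices outside $S$, the conditional probability that the edge is short and $J\in\mathcal B$ is at most
$$\sum_{j\in\mathcal B}C(1+|\mu_j|)\,\frac{\ell}{\sqrt N}\Big(|\pi_j|+\frac K{\sqrt N}\Big)\le C\ell\,\Big(\frac{\Theta|\mathcal B|}N\Big)^{1/4}.$$
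Take $\mathcal B=\{j:U_j>\varepsilon\}$ for a fixed $\varepsilon>0$. Letting $N\to\infty$ and then $\ell\to\infty$ proves (17).

Put $S'=(S\setminus\{i\})\cup\{J\}$ and $s_J=\langle d_J,r'\rangle$. By (2), any code $\Gamma'$ with support $S'$ and signs $s_{S'}$ is the unique minimizer at $(D\Gamma'+\gamma r',\gamma)$, for every $\gamma\ge0$.

*Step 3: proof of 2).* Apply (17) with $U_j=N\pi_j^2/\log^2N$. With probability tending to one,
$$\|D_{S'}^T\nu\|=|\langle d_J,\nu\rangle|\le\frac{\log N}{\sqrt N},$$
so $\|D_{S'}^{-1}\|\ge\sqrt N/\log N$.

Obtain $\Gamma'$ from $\Gamma$ by deleting coordinate $i$ and setting $\Gamma'_J=s_J$. Let $Y=D\Gamma'+\gamma r'$. Since $|\Gamma_i|\le C_1$ and $\|r'\|\le C\sqrt N$, we have $\|Y-X\|\le C(1+\gamma\sqrt N)$. Near $Y$ the code is given by $y\mapsto D_{S'}^{-1}(y-\gamma r')$.

*Step 4: proof of 1).* If $\|D_S^{-1}\|>A$, a sufficiently small $E$ along its top singular direction works. So consider the event $\|D_S^{-1}\|\le A$. By (16) we may assume $|\Gamma_i|\le N^{-1/4}$.

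Let $I=\{l\in S:|\Gamma_l|\le N^{-1/8}\}$. Part 1 of Lemma 7 shows that $|I|/N\to0$ in probability. Let $U_j=\|(D_S^{-1}\Pi d_j)_I\|^2$ on the event under consideration, and $U_j=0$ otherwise. On $\Omega_0$ we have $\sum_jU_j\le A^2K^2|I|$.

Put $v=D_S^{-1}d_J$. Since $\|d_J-\Pi d_J\|\le K/\sqrt N$, statement (17) shows that $\|v_I\|\to0$ in probability on this event. Also $\|v\|\le AK$.

Let $t=3KA|\Gamma_i|$. Define $\Gamma'$, supported on $S'$, by
$$\Gamma'_J=ts_J,\qquad\Gamma'_l=\Gamma_l-ts_Jv_l\quad(l\in S\setminus\{i\}).$$
Outside an event of vanishing probability, $t|v_l|<|\Gamma_i|\le|\Gamma_l|$ for all $l\in I$. For $l\in S\setminus I$ we have $t|v_l|\le3K^2A^2N^{-1/4}<|\Gamma_l|$. So the signs are preserved, and $\Gamma'$ is the unique code of $X+E$, where
$$E=(ts_Jv_i-\Gamma_i)\,d_i.$$
Finally, $\|E\|\le2K|\Gamma_i|$, while $\|\Gamma'-\Gamma\|\ge t>A\|E\|$. ∎
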